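# With Noisy Gradients, the Dai–Yuan Conjugate Gradient Method Is a Natural Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate gradient directions are usually damped or clipped before they are used with noisy gradients, and the available guarantees treat the conjugate term as an error. We show that the undamped Dai–Yuan direction, with one sample per step and no line search, acts as a full-matrix preconditioner at $O(d)$ cost. The results cover Gaussian noise with arbitrary nondegenerate covariance and, after one coordinate is appended to the gradient, general nondegenerate bounded noise. For non-convex objectives we prove an $O(1/\sqrt T)$ rate whose leading term has the same form as that of exact natural gradient descent. On an explicit family of problems, the corresponding error of tuned Adam and CG-like-Adam is larger by an unbounded factor. For well-specified models, a version with no learning rate to tune has a last iterate whose asymptotic covariance is within an explicit factor of the Cramér–Rao bound. This factor is at most two for bounded noise.

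## 1. Introduction

Large models are trained with methods whose cost per step is linear in the dimension $d$. Adam [2] and AMSGrad [3] meet this budget by rescaling each coordinate. Natural gradient methods [4, 5] also correct for correlations between coordinates, but their direct implementation needs a $d\times d$ matrix.

In deterministic optimization, conjugate gradient (CG) methods obtain second-order information at first-order cost. Several authors have tried to bring this benefit to stochastic training. Kobayashi and Iiduka [6] inserted a damped CG direction into AMSGrad. Tian, Xu, Zhang and Li [1] report that the vanilla direction fails inside Adam. Their CG-like-Adam multiplies the conjugate coefficient by $t^{-a}$, and they derive a non-convex rate $O(\ln T/\sqrt T)$. Sato, Izumi and Iiduka [7] use preset coefficients in $[0,1/2]$, and Jin et al. [8] remove the noise by variance reduction.

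The analyses in [6] and [1, Lemma 3] assume that the coefficient is bounded. The damped direction then converges to the plain noisy gradient, and conjugacy enters the final bound only as an additional error. This leaves the motivating question open: *does a classical CG direction do anything useful when the noise persists?*

We answer this question for the Dai–Yuan (DY) coefficient [9], one of the five used in [1]. After normalization, the DY recursion is exactly Kaczmarz's projection method for the random equations $\langle g_t,p\rangle=1$. Their least-squares solution is $\mathbb E[gg^\top]^{-1}\nabla f$, the natural gradient for the empirical Fisher matrix. Kaczmarz's method weights the equations by $\|g_t\|^{-2}$, so it is not clear that its solution is even a descent direction. A determinant argument shows that it is one for every nondegenerate Gaussian law in dimension at least five, with a universal constant.

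Tracking a natural gradient with one auxiliary vector is a known idea. The closest work is Ollivier's TANGO [10], which uses a least-mean-squares recursion with its own learning rate and follows the natural gradient flow in a small-step limit. Kaczmarz iterations are used for a related purpose in [11], and matrix momentum [12] obtains Newton-like behavior from Hessian information. Those algorithms were designed for this effect. To our knowledge, it has not been observed that a classical CG formula already produces it. The normalization we use appears in [9], and our averaging argument follows the Poisson-equation technique of [13].

The contributions are as follows.

(i) We identify the mean DY direction under noise and prove that the iterates follow it (Theorem 3.1).

(ii) We prove non-convex convergence with no damping, clipping, restart or variance reduction (Theorem 3.2). We also bound the limiting covariance of the last iterate (Theorem 3.3).

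(iii) We prove an unbounded separation from Adam, AMSGrad and CG-like-Adam (Theorem 4.1).

## 2. Preliminaries

### 2.1. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|v\|_F^2=v^\top Fv$, and $\preceq$ is the semidefinite order. Conditional expectation given the first $t-1$ samples is written $\mathbb E_t$. Unless stated otherwise, $C$ is a constant that depends only on $d$ and on the bounds in A3.1–A3.3 below. It does not depend on $x_1$, $T$ or the step sizes.

### 2.2. Stochastic Optimization, CG-like-Adam and Stationary Point

**Stochastic optimization.** We minimize $f:\mathbb R^d\to\mathbb R$ using noisy gradients $g_t=g(x_t,\xi_t)$. Put
$$F(x)=\mathbb E[g(x,\xi)g(x,\xi)^\top],\qquad \tau(x)=\operatorname{tr}F(x).$$

**CG-like-Adam.** With constant $\beta_1$, the algorithm of [1] starts from $d_0=m_0=v_0=\hat v_0=0$ and computes, coordinatewise,
$$
\begin{aligned}
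d_t&=g_t-\gamma_tt^{-a}d_{t-1},& m_t&=\beta_1m_{t-1}+(1-\beta_1)d_t,\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)d_t^2,& \hat v_t&=\max\{\hat v_{t-1},\,v_t/(1-\beta_2^t)\},\\
x_{t+1}&=x_t-\frac{\alpha}{t^{b}}\,\frac{m_t/(1-\beta_1^t)}{\sqrt{\hat v_t+\delta}}.
\end{aligned}\tag{1}
$$

**Stationary point.** We measure stationarity by the squared natural gradient norm
$$\Phi(x)=\nabla f(x)^\top F(x)^{-1}\nabla f(x)=\sup_{v\ne0}\frac{\langle\nabla f(x),v\rangle^2}{\mathbb E\langle g(x,\xi),v\rangle^2}\le1 .$$
It is small when the noise dominates the slope in every direction. It is invariant under invertible linear changes of variables, and $\|\nabla f\|^2\le\|F\|\,\Phi$.

### 2.3. Vanilla Conjugate Gradient

In the sign convention of [1], the DY direction is $d_1=g_1$ and
$$d_t=g_t-\gamma_td_{t-1},\qquad \gamma_t=\frac{\|g_t\|^2}{\langle d_{t-1},g_t-g_{t-1}\rangle}.\tag{2}$$
If the denominator vanishes, we set $d_t=d_{t-1}$, which is the limiting search line. Under nondegenerate Gaussian noise the denominator has positive density at zero, so $\mathbb E|\gamma_t|=\infty$ for $t\ge2$. An analysis based on bounded coefficients therefore cannot apply.

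## 3. Stochastic Dai–Yuan Method

### 3.1. Proposed Algorithm

**Step size.** We leave (2) unchanged and take the step $\eta_t/q_t$, where $q_t=\langle g_t,d_t\rangle$. The first-order decrease of the sampled loss is then $\eta_t$, whatever the sign of $q_t$. For constant $\eta_t$, this is the textbook rule for the initial trial step of a CG line search [14, §3.5].

**Conjugacy as projection.** Put $p_t=d_t/q_t$ and $p_0=0$. The inner product of (2) with $g_t$ gives $q_t=-\gamma_tq_{t-1}\neq0$. Hence
$$p_t=p_{t-1}+\frac{g_t}{q_t},\qquad \frac1{q_t}=\frac{1-\langle g_t,p_{t-1}\rangle}{\|g_t\|^2}.$$
Equivalently,
$$p_t=(I-P_t)p_{t-1}+h_t,\qquad P_t=\frac{g_tg_t^\top}{\|g_t\|^2},\qquad h_t=\frac{g_t}{\|g_t\|^2}.\tag{3}$$
Equation (3) also holds for $t=1$ and when the denominator in (2) vanishes. It says that $p_t$ is the projection of $p_{t-1}$ onto the hyperplane $\langle g_t,p\rangle=1$.

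> **Algorithm 1 (Stochastic Dai–Yuan).** Given $x_1$ and $(\eta_t)$, repeat for $t=1,2,\dots$
>
> 1. Draw one noisy gradient $g_t$.
> 2. Compute $d_t$ by (2).
> 3. Set $x_{t+1}=x_t-\eta_t\,d_t/\langle g_t,d_t\rangle=x_t-\eta_tp_t$.

**Mean direction.** Define $P$ and $h$ from $g(x,\xi)$ as in (3), and put
$$M(x)=\mathbb EP,\qquad \bar h(x)=\mathbb Eh,\qquad \bar p(x)=M(x)^{-1}\bar h(x).$$
If $x$ is held fixed, then $\mathbb Ep_t$ converges to $\bar p(x)$.

### 3.2. Assumptions and Convergence Analysis

**A3.1.** The function $f$ is bounded below, and $\nabla f$ and $\nabla^2f$ are bounded and Lipschitz.

**A3.2.** The samples $\xi_t$ are i.i.d., and $\mathbb Eg(x,\xi)=\nabla f(x)$.

**A3.3.** For some $\mu>0$, one of the following holds at all points.

- **(G)** $d\ge5$, and $g(x,\xi)$ is Gaussian with a Lipschitz covariance satisfying $\mu I\preceq\Sigma(x)\preceq H^2I$.
- **(N)** The law of $g$ is arbitrary subject to
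$$\|g\|\le H,\qquad F\succeq\mu I,\qquad \mathbb E\|g(x,\xi)-g(x',\xi)\|\le L\|x-x'\|,\tag{4}$$
and its norm is concentrated: $\big|\tau(x)/\|g\|^2-1\big|\le\varepsilon\le1/3$ almost surely.

Corollary 3.1 removes the concentration condition. In case (G) we set $\varepsilon=0$.

Let $\Delta=f(x_1)-\inf f$. Let $\Lambda$ be the supremum over $x$ of the sum of the positive eigenvalues of $F^{-1}\nabla^2f$. Both are invariant under linear changes of variables. Finally, with $\zeta=g-\nabla f$, define
$$\chi=\frac{1+\varepsilon}{1-\varepsilon}\ \text{ in case (N)},\qquad \chi=\sup_x\,(\operatorname{tr}\Sigma+2\|\Sigma\|)\frac{\mathbb E\|\zeta\|^{-4}}{\mathbb E\|\zeta\|^{-2}}\ \text{ in case (G)}.$$
If the effective rank $\operatorname{tr}\Sigma/\|\Sigma\|$ is always at least $\rho>4$, Lemma 4 gives
$$\chi\le\frac{\rho(\rho+2)}{(\rho-2)(\rho-4)}.\tag{5}$$
Thus $\chi\le5/2$ for $\rho\ge10$, and the bound tends to $1$ as $\rho$ grows, regardless of the smallest eigenvalue.

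**Theorem 3.1.** *Suppose A3.1–A3.3 hold.*

*(i) In case (N), $\|\bar p-F^{-1}\nabla f\|_F\le3\varepsilon$.*

*(ii) In case (G), for every covariance,*
$$\langle\nabla f,\bar p\rangle\ge\tfrac13\Phi,\qquad \|\bar p-F^{-1}\nabla f\|\le C\|\nabla f\|^3 .$$

*(iii) Let $\eta_t\equiv\eta$, and let $\dot X=-\bar p(X)$ with $X(0)=x_1$. For every fixed $s>0$, as $\eta\to0$,*
$$\mathbb E\max_{0\le t\le s/\eta}\|x_{t+1}-X(\eta t)\|=O(\sqrt\eta).$$

The proof is in Appendix B. The natural gradient flow decreases $f$ at rate $\Phi$. By (ii), the DY flow achieves at least one third of that rate under any Gaussian noise in (G).

**Theorem 3.2.** *Suppose A3.1–A3.3 hold and $\eta_t\equiv\eta\le1$. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\,\Phi(x_t)\le4\Big(\frac{\Delta}{\eta T}+\chi\Lambda\eta\Big)+16\varepsilon^2+C\Big(\eta^2+\frac1T\Big).\tag{6}$$

The proof is in Appendix C. If $\varepsilon=0$ and $\Delta,\Lambda>0$, the choice $\eta=\sqrt{\Delta/(\chi\Lambda T)}$ gives
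$$8\sqrt{\chi\Delta\Lambda/T}+O(1/T).$$
For comparison, Taylor expansion of the exact natural gradient step $-\eta F^{-1}g_t$ gives the leading terms $\Delta/(\eta T)+\Lambda\eta/2$. If $\nabla^2f\preceq\beta F$, then $\Lambda\le\beta d$, however ill-conditioned $F$ is.

The next theorem uses the identity $\nabla^2f(x^*)=F(x^*)$. It holds at the true parameter of a regular, well-specified likelihood model, where $F(x^*)^{-1}$ is the Cramér–Rao bound.

**Theorem 3.3.** *Suppose A3.1–A3.3 hold with $\varepsilon=0$, and let $\eta_t=1/t$.*

*(i) Almost surely, $\nabla f(x_t)\to0$.*

*(ii) Suppose also that $f$ has bounded sublevel sets and finitely many stationary points. Then $x_t$ converges almost surely. If $\nabla^2f(x^*)=F(x^*)$ and the event $\{x_t\to x^*\}$ has positive probability, then conditionally on it,*
$$\sqrt t\,(x_t-x^*)\Rightarrow\mathcal N(0,V^*),\qquad V^*\preceq2\chi\,F(x^*)^{-1}.$$

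The proof is in Appendix D. The schedule contains no problem constant. SGD with steps $c/t$ needs $c>1/(2\lambda_{\min})$ for this rate. Along an eigenvector of $F(x^*)$ with eigenvalue $\lambda$, it then loses a factor $c^2\lambda^2/(2c\lambda-1)\ge\lambda/(4\lambda_{\min})$. Iterate averaging [15] attains the Cramér–Rao bound exactly, whereas Theorem 3.3 concerns the last iterate.

**Corollary 3.1.** *Suppose only A3.1, A3.2 and (4). Run Algorithm 1 in $\mathbb R^{d+1}$ with the gradients*
$$\big(g_t,\ \pm\sqrt{2H^2-\|g_t\|^2}\big),$$
*where the signs are independent and fair. Then the first $d$ coordinates have mean direction exactly $F^{-1}\nabla f$. They satisfy Theorem 3.1(iii) and Theorems 3.2–3.3 with $\varepsilon=0$ and $\chi=1$.*

The proof is in Appendix E. The corollary covers the discrete, asymmetric noise of mini-batch sampling.

## 4. Comparison with Adam and CG-like-Adam

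We compare the methods through a lower bound that holds for every value of the learning rate.

**Theorem 4.1.** *Fix $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\bar\gamma\ge0$. There is $c>0$ with the following property. For every $\kappa\ge2$ and all sufficiently large $T$, there is a convex problem on $\mathbb R^2$ that satisfies A3.1, A3.2 and (N) with $\varepsilon=0$, and on which both statements below hold.*

*(i) Algorithm 1 with $\eta=T^{-1/2}$ satisfies*
$$\frac1T\sum_{t\le T}\mathbb E\Phi(x_t)\le\frac{13}{\sqrt T}.$$

*(ii) For all $\alpha>0$, $b\in[0,\frac12]$, $a\ge\frac12$, $\delta\ge0$, and all coefficients $|\gamma_t|\le\bar\gamma$ computed from $g_1,\dots,g_t$, the iteration (1) satisfies*
$$\frac1T\sum_{t\le T}\mathbb E\Phi(x_t)\ge c\sqrt{\frac{\kappa}{T}}.$$

The proof is in Appendix F. The matrix $F$ in this problem has condition number $\kappa-1$. The choice $\gamma_t=0$ gives both Adam and bias-corrected AMSGrad, which coincide here. The Fletcher–Reeves and Polak–Ribière–Polyak coefficients automatically lie in $[0,2]$. The other three coefficients of [1] are covered when clipped.

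## 5. Conclusion

Persistent noise does not destroy the second-order information in the Dai–Yuan direction. With a normalized step, the undamped recursion preconditions by the gradient second-moment matrix, and its unbounded coefficient causes no harm. Bounding and damping the coefficient as in (1) can lose this benefit entirely. The results are consistent with the failure reported in [1], where the direction is passed through Adam's update.

The analysis has limits. It requires nondegenerate noise. The lower-order constant in (6) depends on the conditioning, so the advantage is proved only for long runs. The separation is measured by $\Phi$ and is not claimed for the Euclidean gradient norm. We have not run experiments on neural networks.

## References

[1] J. Tian, L. Xu, X. Zhang, Y. Li, Conjugate-gradient-like based adaptive moment estimation optimization algorithm for deep learning, arXiv:2404.01714 (2024).

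[2] D. P. Kingma, J. Ba, Adam: a method for stochastic optimization, ICLR (2015).

[3] S. J. Reddi, S. Kale, S. Kumar, On the convergence of Adam and beyond, ICLR (2018).

[4] S. Amari, Natural gradient works efficiently in learning, Neural Comput. 10 (1998).

[5] N. Le Roux, P.-A. Manzagol, Y. Bengio, Topmoumoute online natural gradient algorithm, NIPS (2007).

[6] Y. Kobayashi, H. Iiduka, Conjugate-gradient-based Adam for stochastic optimization and its application to deep learning, arXiv:2003.00231 (2020).

[7] N. Sato, K. Izumi, H. Iiduka, Scaled conjugate gradient method for nonconvex optimization in deep neural networks, J. Mach. Learn. Res. 25 (2024).

[8] X.-B. Jin, X.-Y. Zhang, K. Huang, G.-G. Geng, Stochastic conjugate gradient algorithm with variance reduction, IEEE Trans. Neural Netw. Learn. Syst. 30 (2019).

[9] Y.-H. Dai, Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, SIAM J. Optim. 10 (1999).

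[10] Y. Ollivier, True asymptotic natural gradient optimization, arXiv:1712.08449 (2017).

[11] G. Goldshlager, N. Abrahamsen, L. Lin, A Kaczmarz-inspired approach to accelerate the optimization of neural network wavefunctions, J. Comput. Phys. 516 (2024).

[12] G. B. Orr, T. K. Leen, Using curvature information for fast stochastic search, NIPS (1996).

[13] A. Benveniste, M. Métivier, P. Priouret, Adaptive Algorithms and Stochastic Approximations, Springer (1990).

[14] J. Nocedal, S. J. Wright, Numerical Optimization, 2nd ed., Springer (2006).

[15] B. T. Polyak, A. B. Juditsky, Acceleration of stochastic approximation by averaging, SIAM J. Control Optim. 30 (1992).

[16] H. Robbins, D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in Optimizing Methods in Statistics (1971).

[17] P. Hall, C. C. Heyde, Martingale Limit Theory and Its Application, Academic Press (1980).

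## Appendix A. Proof of Some Lemmas

Throughout, $\eta_t\equiv\eta\le1$ or $\eta_t=1/t$. Put $S=\mathbb E[hh^\top]$. The moments $F$, $M$, $\bar h$, $S$, $\mathbb E[P\otimes P]$ and $\mathbb E[P\otimes h]$ are bounded Lipschitz functions of $x$. Moreover, $\mathbb E\|g\|^{-4}\le C$, and $M\succeq\lambda_0I$ for a constant $\lambda_0>0$.

In case (N), these facts follow from (4), because $g$ stays in a fixed compact annulus. In case (G), the moments are smooth functions of the mean and covariance, which range over a compact convex set. The matrix $M$ is positive definite on that set, and $\|g\|^{-4}$ is locally integrable because $d\ge5$. In both cases, $M^{-1}$ and $\bar p$ are therefore bounded and Lipschitz.

**Lemma 1.** *Let $R_t=1+\|p_{t-1}\|+\|p_t\|$. Then $\mathbb ER_t^4\le C$.*

*Proof.* The two terms in (3) are orthogonal, so
$$\|p_t\|^2=\|(I-P_t)p_{t-1}\|^2+\|g_t\|^{-2}.$$
For a fixed vector $p$,
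$$\mathbb E_t\|(I-P_t)p\|^4\le\|p\|^2\,p^\top(I-M)p\le(1-\lambda_0)\|p\|^4.$$
Minkowski's inequality gives $(\mathbb E\|p_t\|^4)^{1/2}\le\sqrt{1-\lambda_0}\,(\mathbb E\|p_{t-1}\|^4)^{1/2}+C$. Iterating proves the claim. ∎

**Lemma 2.** *Put $A=M^{-1}-I$ and*
$$\omega_t=M(x_t)^{-1}(p_t-\mathbb E_tp_t),\qquad z_t=x_t-\eta_tA(x_t)p_{t-1}.$$
*Then $z_1=x_1$, $\mathbb E_t\omega_t=0$, and*
$$z_{t+1}=z_t-\eta_t\big(\bar p(x_t)+\omega_t\big)+r_t,\tag{7}$$
*where*
$$\|\omega_t\|\le CR_t,\qquad \|r_t\|\le C\eta_t^2R_t^2,\qquad \|z_t-x_t\|+\|z_{t+1}-z_t\|\le C\eta_tR_t.$$

*Proof.* By (3), $\mathbb E_tp_t=p_{t-1}-M(p_{t-1}-\bar p)$, with all functions evaluated at $x_t$. Hence
$$p_{t-1}=\bar p+\omega_t-M^{-1}(p_t-p_{t-1}),\tag{8}$$
that is, $p_t=\bar p+\omega_t-A(p_t-p_{t-1})$. Substitution gives (7) with
$$r_t=\big(\eta_tA(x_t)-\eta_{t+1}A(x_{t+1})\big)p_t.$$
The estimates follow because $A$ is bounded and Lipschitz, $x_{t+1}-x_t=-\eta_tp_t$, and $0\le\eta_t-\eta_{t+1}\le\eta_t^2$. ∎

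**Lemma 3.** *Let $g\sim\mathcal N(\bar g,\Sigma)$, and use a basis in which $\Sigma=\operatorname{diag}(\sigma_i)$. For $s\ge0$, put*
$$\phi_i(s)=\frac1{1+2s\sigma_i},\qquad \bar g(s)=(\phi_i\bar g_i)_i,\qquad Z(s)=\prod_i\phi_i^{1/2}e^{-s\phi_i\bar g_i^2}.$$
*Let $D=\operatorname{diag}(\int Z\phi_i)$, with integrals over $s\in(0,\infty)$. Then*
$$\bar h=\int Z\,\bar g(s),\qquad M=D\Sigma+\int Z\,\bar g(s)\bar g(s)^\top.\tag{9}$$
*If $\bar g=0$, then $S=\operatorname{diag}(\sigma_i\int sZ\phi_i)$.*

*Proof.* Completing the square shows that $e^{-s\|g\|^2}$ times the density of $g$ equals $Z(s)$ times the density of $\mathcal N(\bar g(s),\operatorname{diag}(\sigma_i\phi_i))$. Now use $\|g\|^{-2}=\int e^{-s\|g\|^2}$ and $\|g\|^{-4}=\int se^{-s\|g\|^2}$. ∎

For symmetric $Y$, define $\mathcal LY=\mathbb E[(I-P)Y(I-P)]$. This map preserves order and is self-adjoint for the trace inner product. Since $\mathcal LI=I-M$, it contracts the spectral norm by the factor $1-\lambda_0$. Put
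$$K=\sum_{j\ge0}\mathcal L^jS,\qquad V=M^{-1}\big(S+\mathbb E[PKP]\big)M^{-1}-K.$$
Both are bounded Lipschitz functions of $x$.

**Lemma 4.** *We have $0\preceq V\preceq(2\chi+C\|\nabla f\|)F^{-1}$, and (5) holds.*

*Proof.* Positivity follows from
$$V=M^{-1}\big(S+\mathbb E[(P-M)K(P-M)]\big)M^{-1}.$$
Suppose $S\preceq c_0M$. Since $M=I-\mathcal LI$, the series for $K$ is bounded by a telescoping series, and $K\preceq c_0I$. Then $\mathbb E[PKP]\preceq c_0M$, so
$$V\preceq2c_0M^{-1}.\tag{10}$$
In case (N), take $c_0=(1+\varepsilon)/\tau$ and use $\tau M\succeq(1-\varepsilon)F$.

In case (G), first let $\bar g=0$. Since $\phi_i$ is decreasing, Chebyshev's integral inequality gives
$$\frac{\int sZ\phi_i}{\int Z\phi_i}\le\frac{\int sZ}{\int Z}=\frac{\mathbb E\|\zeta\|^{-4}}{\mathbb E\|\zeta\|^{-2}}.$$
By Lemma 3, the right side is an admissible $c_0$. Also $Z\phi_i\ge e^{-s(\operatorname{tr}\Sigma+2\|\Sigma\|)}$, so $M^{-1}\preceq(\operatorname{tr}\Sigma+2\|\Sigma\|)\Sigma^{-1}$. Thus (10) gives $V\preceq2\chi F^{-1}$. The general case follows because $V$ and $F^{-1}$ are Lipschitz in $\bar g$, and $F$ is bounded.

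For (5), let $\bar g=0$, $\sigma=\|\Sigma\|$ and $\rho'=\operatorname{tr}\Sigma/\sigma$. Concavity of the logarithm gives $Z\le(1+2s\sigma)^{-\rho'/2}$. Therefore
$$\int sZ\le\frac1{\sigma^2(\rho'-2)(\rho'-4)},\qquad \int Z\ge\frac1{\sigma\rho'}.$$
This proves the bound in (5) with $\rho'$ in place of $\rho$, and that bound is decreasing in $\rho'>4$. ∎

**Lemma 5.** *Let $B(x)$ be symmetric, bounded and Lipschitz. With $C$ also depending on these bounds,*
$$\mathbb E\Big|\sum_{t\le T}\Big(\mathbb E_t[\omega_t^\top B(x_t)\omega_t]-\operatorname{tr}(BV)(x_t)\Big)\Big|\le C\Big(\sqrt T+\sum_{t\le T}\eta_t+\sum_{t\le T}\mathbb E\|\bar p(x_t)\|\Big).$$

*Proof.* Call a sequence *negligible* if its sum obeys a bound of this form. Martingale differences with bounded second moments are negligible. Below, $p=p_{t-1}$, and functions are evaluated at $x_t$.

First, $\langle w,p\rangle$ is negligible for every bounded Lipschitz vector field $w$. Indeed, (8) writes it as
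$$\langle w,\bar p\rangle+\langle w,\omega_t\rangle-\langle M^{-1}w,p_t-p_{t-1}\rangle.$$
Summation by parts bounds the sum of the last terms by $C\|p_T\|+C\sum\eta_t\|p_t\|^2$, and Lemma 1 applies.

Second, $p^\top Qp-\operatorname{tr}(QK)$ is negligible for every bounded Lipschitz symmetric $Q$. To see this, put $Y=\sum_j\mathcal L^jQ$. Then $Y$ is bounded and Lipschitz, $Y-\mathcal LY=Q$, and $\operatorname{tr}(YS)=\operatorname{tr}(QK)$. Expanding (3) gives
$$p^\top Qp-\operatorname{tr}(QK)=\big(p^\top Yp-p_t^\top Yp_t\big)+\big(p_t^\top Yp_t-\mathbb E_t[p_t^\top Yp_t]\big)+2\big\langle\mathbb E[(I-P)Yh],p\big\rangle.$$
The sum of the first terms is at most $C\|p_T\|^2+C\sum\eta_t\|p_t\|^3$ in absolute value. The second term is a martingale difference with bounded variance. The third was treated above.

Finally, put $\tilde B=M^{-1}BM^{-1}$. Since $M\omega_t$ is the centered version of $h_t-P_tp$,
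$$\mathbb E_t[\omega_t^\top B\omega_t]=\operatorname{tr}(\tilde BS)+p^\top Qp+\langle w,p\rangle-\bar p^\top B\bar p,$$
where $Q=\mathbb E[P\tilde BP]-B$ and $w=2B\bar p-2\mathbb E[P\tilde Bh]$. The claim follows from $\operatorname{tr}(\tilde BS)+\operatorname{tr}(QK)=\operatorname{tr}(BV)$. ∎

## Appendix B. Proof of Theorem 3.1

**(i)** Put $W=\tau/\|g\|^2$, so that $\tau M=\mathbb E[Wgg^\top]$ and $\tau\bar h=\mathbb E[Wg]$. Define
$$\tilde M=\tau F^{-1/2}MF^{-1/2},\qquad \tilde h=\tau F^{-1/2}\bar h,\qquad n=F^{-1/2}\nabla f.$$
The bound $|W-1|\le\varepsilon$ gives $\|\tilde M-I\|\le\varepsilon$ and $\|\tilde h-n\|\le\varepsilon$. Since $\|n\|^2=\Phi\le1$,
$$\|F^{1/2}\bar p-n\|=\|\tilde M^{-1}(\tilde h-\tilde Mn)\|\le\frac{2\varepsilon}{1-\varepsilon}\le3\varepsilon.$$

**(ii)** Write $\bar g=\nabla f$, and use the notation of Lemma 3. The map $g\mapsto h$ has the locally integrable weak derivative $\|g\|^{-2}I-2hh^\top$. Gaussian integration by parts (Stein's identity) gives
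$$M-\bar h\bar g^\top=\mathbb E[h(g-\bar g)^\top]=J\Sigma,\qquad J=(\operatorname{tr}S)I-2S.$$
By the matrix determinant lemma,
$$1-\langle\bar g,\bar p\rangle=\frac{\det J\,\det\Sigma}{\det M}.\tag{11}$$

We first bound the numerator. From (9) and $\bar g(s)-\bar g=-2s\Sigma\bar g(s)$, we obtain
$$J=D-2\int sZ\,\bar g(s)\bar g(s)^\top\preceq D.$$
Because $S\succeq0$, at most one eigenvalue of $S$ exceeds $\frac12\operatorname{tr}S$. Hence $J$ has at most one negative eigenvalue. If it has one, then $\det J\le0$. Otherwise $0\preceq J\preceq D$. In both cases $\det J\le\det D$.

For the denominator, use (9) and the inequality $\det(I+Y)\ge1+\operatorname{tr}Y$ for $Y\succeq0$:
$$\frac{\det M}{\det(D\Sigma)}\ge1+\sum_i\frac{\bar g_i^2}{\sigma_i}\,\frac{\int Z\phi_i^2}{\int Z\phi_i}.$$
Both $\phi_i$ and $Z\phi_i^{-1/2}$ are decreasing. Chebyshev's integral inequality for the finite measure $\phi_i^{3/2}ds$ gives
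$$\frac{\int Z\phi_i^2}{\int Z\phi_i}\ge\frac{\int\phi_i^{5/2}}{\int\phi_i^{3/2}}=\frac13.$$
Let $k=\bar g^\top\Sigma^{-1}\bar g$. The Sherman–Morrison formula gives $\Phi=k/(1+k)$, so (11) yields
$$\langle\bar g,\bar p\rangle\ge1-\frac1{1+k/3}=\frac k{3+k}\ge\frac\Phi3.$$

For the second claim, put $\nu=\Sigma^{-1}\bar g$. The ratio of the Gaussian density at $g$ to its value at $-g$ is $e^{2\langle g,\nu\rangle}$. As $h$ is odd in $g$,
$$\bar h=\mathbb E[h\tanh\langle g,\nu\rangle],\qquad\text{whereas}\qquad M\nu=\mathbb E[h\langle g,\nu\rangle].$$
The inequality $|\tanh y-y|\le|y|^3/3$ gives $\|\bar h-M\nu\|\le\tau\|\nu\|^3/3$. Since $F^{-1}\bar g=\nu/(1+k)$, the claim follows.

**(iii)** By Lemma 2,
$$z_{t+1}=z_t-\eta\bar p(z_t)-\eta\omega_t+O(\eta^2R_t^2).$$
The sampled flow satisfies the same recursion with no noise and with error $O(\eta^2)$. The discrete Gronwall inequality bounds their maximal distance by
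$$Ce^{Cs}\Big(\eta\max_{t\le s/\eta}\Big\|\sum_{j\le t}\omega_j\Big\|+\eta^2\sum_{t\le s/\eta}R_t^2\Big).$$
Its expectation is $O(\sqrt\eta)$ by Doob's inequality and Lemma 1. Also,
$$\mathbb E\max_t\|z_t-x_t\|\le C\eta\Big(\sum_t\mathbb ER_t^2\Big)^{1/2}=O(\sqrt\eta).\qquad∎$$

## Appendix C. Proof of Theorem 3.2

Put $\varrho_t=(\Phi(x_t)+\varepsilon^2)^{1/2}$. In case (N), Theorem 3.1 gives $\langle\nabla f,\bar p\rangle\ge\Phi-3\varepsilon\sqrt\Phi$. Hence, in both cases, the following hold at $x_t$:
$$\langle\nabla f,\bar p\rangle\ge\tfrac13\Phi-\tfrac{27}8\varepsilon^2,\qquad \|\nabla f\|+\|\bar p\|\le C\varrho_t.\tag{12}$$

Expand $f$ to second order at $z_t$ and insert (7). Replace $z_t$ by $x_t$ in every derivative, except in the term linear in $\omega_t$. Lemma 2 and (12) give
$$
\begin{aligned}
f(z_{t+1})-f(z_t)\le{}&-\eta\langle\nabla f(x_t),\bar p(x_t)\rangle-\eta\langle\nabla f(z_t),\omega_t\rangle+\frac{\eta^2}2\,\omega_t^\top\nabla^2f(x_t)\,\omega_t\\
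&+C\eta^2\varrho_tR_t^2+C\eta^3R_t^3 .
\end{aligned}
$$
The second term has mean zero, because $z_t$ depends only on the first $t-1$ samples.

For the third term, apply Lemma 5 with $B=\nabla^2f$. By Lemma 4, the eigenvalues of $F^{1/2}VF^{1/2}$ lie in $[0,2\chi+C\varrho_t]$. Therefore
$$\operatorname{tr}(\nabla^2f\,V)\le2\chi\Lambda+C\varrho_t.$$
Summing over $t\le T$ and dividing by $\eta T$, we obtain
$$\frac1{3T}\sum_t\mathbb E\Phi(x_t)\le\frac\Delta{\eta T}+\chi\Lambda\eta+\frac{27}8\varepsilon^2+C\Big(\eta^2+\frac\eta{\sqrt T}\Big)+\frac{C\eta}T\sum_t\mathbb E[\varrho_tR_t^2].$$
Now use $C\eta\varrho_tR_t^2\le\varrho_t^2/12+3C^2\eta^2R_t^4$, Lemma 1, and $\eta/\sqrt T\le\eta^2+1/T$. After rearrangement, the coefficient on the left is $1/4$, and the coefficient of $\varepsilon^2$ is less than $4$. This proves (6). ∎

## Appendix D. Proof of Theorem 3.3

We use two classical results.

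- **Robbins–Siegmund [16].** Suppose nonnegative adapted sequences satisfy $\mathbb E_tY_{t+1}\le Y_t-a_t+b_t$ and $\sum b_t<\infty$ almost surely. Then $Y_t$ converges and $\sum a_t<\infty$ almost surely.
- **Martingale central limit theorem [17, Corollary 3.1].** Suppose martingale differences $X_t$ have bounded fourth moments, and $T^{-1}\sum_{t\le T}\mathbb E_tX_t^2\to\sigma^2$ in probability, where $\sigma$ may be random. Then $T^{-1/2}\sum_{t\le T}X_t$ converges stably to $\sigma$ times an independent standard normal variable.

**(i)** For a function $\varphi$ with bounded Lipschitz gradient, Lemma 2 gives
$$\mathbb E_t\varphi(z_{t+1})\le\varphi(z_t)-t^{-1}\langle\nabla\varphi(x_t),\bar p(x_t)\rangle+Ct^{-2}\mathbb E_tR_t^2.$$
The last terms are summable almost surely. Taking $\varphi=f-\inf f$ and using (12) shows that $f(z_t)$ converges and $\sum\Phi(x_t)/t<\infty$.

Next take $\varphi=\|\nabla f\|^2$, for which $|\langle\nabla\varphi,\bar p\rangle|\le C\Phi$. Then $\|\nabla f(z_t)\|$ converges. By Lemma 1, $R_t/t\to0$ almost surely, so $z_t-x_t\to0$. Since $\sum\Phi(x_t)/t<\infty$, the limit is zero.

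**(ii)** The sequence $x_t$ is bounded, its increments tend to zero, and its limit points lie in a finite set. Hence it converges to a stationary point $x_\infty$.

By bounded convergence, $\mathbb E\|\bar p(x_t)\|\to0$. Lemma 5 with $B=vv^\top$ therefore gives, in probability,
$$\frac1T\sum_{t\le T}\mathbb E_t\langle v,\omega_t\rangle^2\to v^\top V(x_\infty)v.$$
Stable convergence allows us to condition on $\{x_\infty=x^*\}$. On this event,
$$T^{-1/2}\sum_{t\le T}\omega_t\Rightarrow\mathcal N(0,V(x^*)).$$
By Lemma 4, $V^*:=V(x^*)\preceq2\chi F(x^*)^{-1}$.

It remains to relate this sum to the iterates. Theorem 3.1 and $\nabla^2f(x^*)=F(x^*)$ give
$$\|\bar p(x)-(x-x^*)\|\le C\|x-x^*\|^2.$$
Put $u_t=z_t-x^*$. Multiplying (7) by $t$ and summing gives
$$\Big\|t\,u_{t+1}+\sum_{s\le t}\omega_s\Big\|\le C\sum_{s\le t}\|u_s\|^2+C\sum_{s\le t}\frac{R_s^2}s.\tag{13}$$
The series $\sum s^{-0.6}\omega_s$ and $\sum s^{-1.1}R_s^2$ converge almost surely. By Kronecker's lemma,
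$$\sum_{s\le t}\omega_s=O(t^{0.6}),\qquad \sum_{s\le t}R_s^2/s=O(t^{0.1}).$$

On the event $\{x_\infty=x^*\}$, we eventually have $C\|u_s\|\le0.1$. Put $Y_t=\max_{s\le t}s^{0.4}\|u_s\|$. Then (13) yields
$$(t+1)^{0.4}\|u_{t+1}\|\le C'+Y_t/3$$
for a finite random constant $C'$. Hence $Y_t$ is bounded, and the right side of (13) is $O(t^{0.2})$. Consequently,
$$\sqrt t\,u_{t+1}=-t^{-1/2}\sum_{s\le t}\omega_s+o(1).$$
Finally, $\sqrt t\,(z_t-x_t)\to0$ in probability by Lemmas 1 and 2. ∎

## Appendix E. Proof of Corollary 3.1

The extended gradient has constant squared norm $2H^2$ and mean $(\nabla f,0)$. Its second-moment matrix is $\operatorname{diag}(F,\,2H^2-\tau)$, whose last entry is at least $H^2$. It is Lipschitz in mean, because $y\mapsto\sqrt{2H^2-y^2}$ is 1-Lipschitz on $[0,H]$.

Thus (N) holds with $\varepsilon=0$ for the objective $(x,x')\mapsto f(x)$, and $\Phi$, $\Delta$ and $\Lambda$ are unchanged. Theorems 3.1 and 3.2 apply, with mean direction $(F^{-1}\nabla f,0)$.

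Neither the objective nor the gradient depends on $x'$. Appendix D therefore applies to the first $d$ coordinates of $x_t$, $z_t$ and $\omega_t$. The limiting covariance is the leading $d\times d$ block of $V$, which is at most $2F(x^*)^{-1}$. ∎

## Appendix F. Proof of Theorem 4.1

**The problem.** Put
$$\theta=\sqrt{\kappa/T},\qquad \varsigma=\sqrt{\kappa\theta},\qquad U=\kappa/\varsigma=(\kappa T)^{1/4},$$
and take $T$ so large that $\varsigma\le1$. Let $e_1=(1,1)$, $e_2=(1,-1)$, $\pi_2=1/\kappa$ and $\pi_1=1-\pi_2$. Writing $u_i=\langle e_i,x\rangle$, define
$$f(x)=\pi_1\ln\cosh u_1+\pi_2\,\varsigma\ln\cosh u_2,\qquad x_1=Ue_2/2.$$
Put $\psi_1=\tanh u_1$ and $\psi_2=\varsigma\tanh u_2$. A sample consists of an index $i$, drawn with probability $\pi_i$, and an independent $y$, uniform on $[-1,1]$. The noisy gradient is
$$g=\operatorname{sign}(y+\psi_i)\,e_i.$$
Then
$$\mathbb Eg=\nabla f,\qquad \|g\|^2=2,\qquad F=\sum_i\pi_ie_ie_i^\top,\qquad \Phi=\sum_i\pi_i\psi_i^2.$$
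Conditions A3.1, A3.2 and (N) hold with $\varepsilon=0$ and constants independent of $T$. Moreover, $\Delta\le1$ and $\Lambda\le2$. Theorem 3.2 gives the bound $12/\sqrt T+O(1/T)$, which proves (i).

**A pathwise expansion of (1).** From now on, $C_1$, the $c_j$ and the constants in $O(\cdot)$ depend only on $\beta_1,\beta_2,\bar\gamma$.

The directions $d_t$ are bounded, and $d_t=g_t+O(t^{-1/2})$. Every coordinate of $g_t$ is $\pm1$. Hence $\hat v_1=1$ and $v_t/(1-\beta_2^t)=1+O(t^{-1/2})$. Put
$$D_t=\operatorname{diag}\sqrt{\frac{1+\delta}{\hat v_t+\delta}},\qquad \alpha_t=\frac{\alpha t^{-b}}{\sqrt{1+\delta}}.$$
Then $C_1^{-1}I\preceq D_t\preceq I$. The sequence $D_t$ has a limit $D_\infty$, and $\|D_s-D_t\|=O(t^{-1/2})$ for $t\le s\le\infty$. Also,
$$\frac{m_s}{1-\beta_1^s}=g_s-\frac{\beta_1}{1-\beta_1}(m_s-m_{s-1})+O(s^{-1/2}).$$
Summation by parts gives
$$x_t-x_{t'}=D\sum_{s=t}^{t'-1}\alpha_sg_s+O\Big(\alpha_t+\sum_{s=t}^{t'-1}\alpha_ss^{-1/2}\Big).\tag{14}$$
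We may always take $D=D_\infty$. If $T/2\le t<t'\le T$, we may also take $D=D_{t-1}$.

**Small learning rates.** Suppose $\alpha_T\le\theta/16$. Since $b\le\frac12$, we have $\alpha_s\le\alpha_T\sqrt{T/s}$ for $s\le T$. Consider
$$Y_t=\sum_{s<t}\alpha_s\langle e_2,g_s\rangle,\qquad t\le T.$$
Its predictable part is at most $4T\alpha_T\varsigma/\kappa\le U/4$ in absolute value. Its martingale part has $L^2$ norm $O(\sqrt{\kappa\ln T})=o(U)$. By (14),
$$\langle e_2,D_\infty^{-1}(x_1-x_t)\rangle=Y_t+O(\sqrt\kappa\ln T)=Y_t+o(U).$$
If $|u_1|,|u_2|\le1$ at $x_t$, the left side is at least $U-O(1)$. By Markov's inequality, this has probability at most $1/2$ for large $T$. Otherwise,
$$\Phi(x_t)\ge\tanh^2(1)\min\{\pi_1,\theta\}\ge\theta/2.$$
Hence $\mathbb E\Phi(x_t)\ge\theta/4$ for every $t\le T$.

**Large learning rates.** Suppose $\alpha_T>\theta/16$. Put $w=\lceil1/\theta\rceil$, and fix $t\in[T/2,\,T-w]$. Define $g_s'=\operatorname{sign}(y_s)e_{i_s}$. These vectors are i.i.d. and symmetric, and
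$$\mathbb E_s\|g_s-g_s'\|=\sqrt2\sum_i\pi_i|\psi_i|\le\sqrt{2\Phi(x_s)}.$$
Since $w^2=O(T)$, replacing $\alpha_s$ by $\alpha_t$ in (14) costs $O(\alpha_t)$. Therefore
$$\langle e_1,x_t-x_{t+w}\rangle=\alpha_t\big(X_t+E_t+O(1)\big),\qquad X_t=\sum_{s=t}^{t+w-1}\langle e_1,D_{t-1}g_s'\rangle,$$
where the coupling error $E_t$ satisfies
$$\mathbb E|E_t|\le2w\sqrt{\bar\Phi_t},\qquad \bar\Phi_t=\frac1w\sum_{s=t}^{t+w-1}\mathbb E\Phi(x_s).$$

Given the first $t-1$ samples, the terms of $X_t$ are i.i.d., centered and bounded by $2$. Their variance is at least $2/C_1^2$. Put $c_1=1/(8C_1)$. For large $T$, the Berry–Esseen theorem gives
$$\mathbb P\big(|X_t|\ge4c_1\sqrt w\big)\ge2/3.$$

If $\bar\Phi_t>c_1^2/(9w)$, then $\bar\Phi_t\ge c_1^2\theta/18$. Otherwise, Markov's inequality gives $\mathbb P(|E_t|\ge2c_1\sqrt w)\le1/3$. In that case, with probability at least $1/3$,
$$|\langle e_1,x_t-x_{t+w}\rangle|\ge\alpha_Tc_1\sqrt w\ge c_1\sqrt\theta/16.$$
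On this event, $|u_1|\ge c_1\sqrt\theta/32$ at one of the two endpoints, and $\Phi\ge\frac12\tanh^2u_1$ there. Thus, in both cases,
$$\bar\Phi_t+\mathbb E\Phi(x_t)+\mathbb E\Phi(x_{t+w})\ge c_2\theta.$$
There are at least $T/4$ admissible values of $t$. Summing over them gives $3\sum_{t\le T}\mathbb E\Phi(x_t)\ge c_2\theta T/4$. This proves (ii) with $c=\min\{1/4,\ c_2/12\}$. ∎
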